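# Dimension-Free Error Bounds for Approximate Policy Iteration on Diffusions with Bounded One-Step Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted-norm error bounds for Approximate Policy Iteration rest on a comparison between the states that a policy visits and the distribution $\mu$ used for fitting. This comparison is normally assumed. We prove it for a class of diffusions with controlled noise, with no dependence on the dimension or the time step.

We take $\mu$ to be the invariant law of a reference diffusion with additive noise and Lipschitz drift, under a curvature condition that holds for log-concave Langevin dynamics. Actions may shift the drift by a bounded amount and change the noise by a bounded Kullback–Leibler divergence. Let $c$ measure these changes, and let $p_-<1<p_+$ solve $p-1-\log p=c$. The discounted occupation measure $\nu$ of every policy started from $\mu$ then satisfies
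$$\mu(E)^{1/p_-}\lesssim\nu(E)\lesssim\mu(E)^{1/p_+},$$
with constants that depend only on $c$. Both exponents are optimal, and $c$ need not be small. We deduce $L^p(\mu)$ error bounds for Approximate Policy Iteration when $p>p_+$, and show that they can fail when $p<p_+$.

## 1. Introduction

Consider a Markov Decision Process (MDP) with state space $\mathbb R^d$, finitely many actions, transition kernel $P(x,a,\cdot)$, bounded rewards $r(x,a)$, and discount factor $\gamma\in(0,1)$. All functions and policies are Borel. A policy $\pi$ has kernel $P^\pi$, back-up operator $T^\pi V=r^\pi+\gamma P^\pi V$, and value function $V^\pi$. We write $TV=\max_\pi T^\pi V$, and denote by $\pi^*$ an optimal policy, with value $V^*$.

**Approximate Policy Iteration** (Bertsekas & Tsitsiklis, 1996) alternates two steps:

- *Evaluation:* compute a bounded approximation $V_k$ of $V^{\pi_k}$.
- *Improvement:* choose $\pi_{k+1}$ greedy for $V_k$, so that $T^{\pi_{k+1}}V_k=TV_k$.

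Write $\|\cdot\|_p$ for the norm of $L^p(\mu)$. Munos (2003) showed that under *uniform stochasticity*, $P(x,a,\cdot)\le C\mu$,
$$\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_\infty\le\frac{2\gamma\sqrt C}{(1-\gamma)^2}\limsup_{k\to\infty}\|V_k-T^{\pi_k}V_k\|_2 .$$
His analysis of Temporal Difference (TD) learning also assumes that steady-state distributions are bounded below. Later work keeps the upper bound, or weakens it to a *concentrability* assumption on future state distributions (Munos, 2007; Farahmand et al., 2010; Scherrer, 2014; Xie & Jiang, 2021).

For a diffusion with time step $h$, the constant $C$ is at best of order $h^{-d/2}$. Remark 2 of Munos (2003) suggests that non-degenerate diffusions should nevertheless admit useful bounds. If actions affect only the drift, Girsanov's theorem compares all policies. If they affect the noise, the laws of trajectories can be mutually singular. Greedy policies are also discontinuous, so estimates for smooth coefficients do not apply.

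The classical tool for discontinuous coefficients is the Aleksandrov–Krylov estimate, which bounds occupation integrals by an $L^d$ norm (Krylov, 1980). Fabes and Stroock (1984) lowered the exponent, and they and Evans (1985) gave lower bounds on occupation measures. Pucci's conjecture on the optimal exponent was proved in the plane by Astala et al. (2006) and for integer exponents by Kuo and Trudinger (2007). It was settled by Chen et al. (2026) and by Hung and Wu (2026).

These results concern Lebesgue measure in a fixed dimension, and their max-norm conclusions require $p>d/2$. Residual bounds for neural solvers of control problems likewise use exponents that grow with $d$ (Wang et al., 2022; Kim et al., 2025).

Our main result, stated in Section 2 and proved in Appendix A, is a two-sided occupation estimate in which $d$ does not appear. It assumes that each action stays within a bounded divergence of a reference diffusion satisfying a curvature condition. To our knowledge it is the first dimension-free estimate of Aleksandrov–Krylov type that needs neither regularity nor smallness of the change in the noise.

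Section 2 also gives the resulting loss bounds, their sharpness, and a version for non-Gaussian noise. Section 3 treats linear architectures. These consequences are proved in Appendix B.

## 2. Dimension-Free Bounds

### 2.1. Controlled diffusions

The reference process is $dY_t=F(Y_t)\,dt+\sqrt2\,dB_t$. The drift $F$ is smooth and globally Lipschitz; its Lipschitz constant does not enter our bounds. The process has an invariant distribution $\mu=e^{-U}dx$ with $U$ smooth, which means that
$$\operatorname{div}(Je^{-U})=0,\qquad J:=F+\nabla U. \tag{1}$$
Fix a discount rate $\beta>0$.

**Hypothesis 1 (Curvature)** *For some $\kappa>-\beta$ and all $x,y$,*
$$(F(x)-F(y))\cdot(x-y)+U(x)-U(y)-\nabla U(y)\cdot(x-y)\le-\tfrac\kappa2|x-y|^2 .$$

When $F=-\nabla U$, this says that $\nabla^2U\succeq\kappa I$. It therefore holds at every discount rate if $U$ is convex. Non-reversible and non-convex references with $\nabla^2U$ bounded above satisfy it for large enough $\beta$.

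For a positive definite matrix $A$, define
$$D(A)=\operatorname{tr}A-d-\log\det A=2\,\mathrm{KL}\big(N(0,A)\,\|\,N(0,I)\big).$$
Fix $c>0$, and let $\mathcal K$ be the compact convex set of pairs $(A,b)$ such that
$$D(A)+\frac{|b|^2}{2(\beta+\kappa)}\le c .$$

**Hypothesis 2 (Bounded one-step divergence)** *The process $X$ is continuous and adapted, and*
$$X_t-X_0-\int_0^t(F(X_s)+b_s)\,ds$$
*is a local martingale with quadratic covariation $2\int_0^tA_s\,ds$. The pair $(A_t,b_t)$ is progressively measurable with values in $\mathcal K$.*

The control may depend arbitrarily on the past. It may change the noise substantially in a few directions, or slightly in all directions, and the directions may vary with the state.

Throughout, $p_-<1<p_+$ are the two positive solutions of
$$p-1-\log p=c .$$
Since $\log p\le p/2$, we have $p_+\le2c+2$.

### 2.2. The occupation measure

For $X_0\sim\mu$, define
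$$Qf(x)=\mathbb E\Big[\int_0^\infty\beta e^{-\beta t}f(X_t)\,dt\ \Big|\ X_0=x\Big],\qquad \nu(E)=\int Q1_E\,d\mu .$$

**Theorem 1** *Assume Hypotheses 1 and 2. For every Borel set $E$, every $\eta\in(0,1)$, every $p>p_+$ and every bounded $f$,*
$$\mu\{Q1_E>\eta\}\le(e/\eta)^{p_+}\mu(E), \tag{2}$$
$$\|Qf\|_p\le11\Big(\frac p{p-p_+}\Big)^2\|f\|_p, \tag{3}$$
$$\nu(E)\le\frac{e\,p_+}{p_+-1}\,\mu(E)^{1/p_+},\qquad \mu(E)\le\frac2{1-p_-}\,\nu(E)^{p_-}. \tag{4}$$

In a time discretization, the divergence between controlled and reference trajectories may grow by $c/2$ at every step. The theorem shows that it does not accumulate in the occupation measure. Combining the two halves of (4) also shows that any control covers any other: $\nu'(E)\le C(c)\,\nu(E)^{p_-/p_+}$.

**Remark 1** Suppose that $F=-\nabla U$ with $U$ convex, that $b=0$, and that $\sup\|A-I\|_{HS}<1$ in Hilbert–Schmidt norm. A dimension-free $L^2$ bound then follows from Bochner's identity by the perturbation argument of Cordes (1956). Theorem 1 has no such smallness condition.

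**Remark 2** Uniform ellipticity cannot replace Hypothesis 2. Take $F(x)=-x$, $A=2I$, $b=0$ and $E=\{|x|^2>5d/4\}$. Then $X_t\sim N(0,(2-e^{-2t})I)$, so $\liminf_{d\to\infty}\nu(E)\ge e^{-\beta}$. On the other hand, $\mu(E)$ is exponentially small in $d$.

The estimate passes to infinite dimension.

**Corollary 1** *Let $\lambda_i\ge\kappa>0$ and $\mu=\bigotimes_{i\ge1}N(0,1/\lambda_i)$. Suppose that $X_0\sim\mu$ and*
$$dX^i_t=(-\lambda_iX_t^i+b_t^i)\,dt+\sqrt2\,(\sigma_t\,dB_t)^i,$$
*where $B$ is a cylindrical Brownian motion on $\ell^2$ and $b,\sigma$ are progressively measurable. Assume that $A_t=\sigma_t\sigma_t^*\succeq aI$ for some $a\in(0,1]$, and that*
$$\frac{\|A_t-I\|_{HS}^2}{2a}+\frac{|b_t|^2}{2(\beta+\kappa)}\le c .$$
*Then (4) holds. In particular, $\nu$ and $\mu$ are equivalent.*

With $\lambda_i=\pi^2i^2$, this is the stochastic heat equation on an interval, under a measurable Hilbert–Schmidt feedback on its noise.

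### 2.3. Bounds on the loss

We define the *sampled diffusion* with mean step $h<1/\beta$. Each state-action pair has coefficients $(A(x,a),b(x,a))\in\mathcal K$. The next state is obtained by running
$$dX_t=(F(X_t)+b(x,a))\,dt+\sqrt{2A(x,a)}\,dB_t,\qquad X_0=x,$$
for an independent exponential time of mean $h$. The discount factor is $\gamma=1-\beta h$.

**Theorem 2** *Consider a sampled diffusion under Hypothesis 1. Let $p>p_+$ and $C=88\,(p/(p-p_+))^3$. Then Approximate Policy Iteration satisfies*
$$\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_p\le\frac{2\gamma C}{(1-\gamma)^2}\limsup_{k\to\infty}\|V_k-T^{\pi_k}V_k\|_p, \tag{5}$$
$$\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_p\le\frac{4\gamma C^2}{(1-\gamma)^2}\limsup_{k\to\infty}\|V_k-V^{\pi_k}\|_p. \tag{6}$$
*Moreover, if $\pi$ is greedy for a bounded function $V$, then*
$$\|V^*-V^\pi\|_p\le\frac{2\gamma C}{1-\gamma}\|V-TV\|_p. \tag{7}$$

The step $h$ enters only through the usual powers of $1-\gamma$. In (7), the quantity $(V-TV)/(1-\gamma)$ is the residual per unit of discounted time, so this bound keeps its meaning as $h\to0$.

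The quadratic norm is allowed when $c<1-\log2$. For larger $c$, a bounded error that is small in quadratic norm still gives a small loss, because $\|f\|_p\le\|f\|_\infty^{1-2/p}\|f\|_2^{2/p}$.

**Theorem 3** *Let $d=1$, $F(x)=-x$, $\mu=N(0,1)$ and $c>0$.*

- *Let $1\le p<p_+$, and fix $\beta$ and $h$. There is a two-action sampled diffusion for which no finite $C$ makes (5), (6) or (7) valid for all bounded rewards, even with $\|\cdot\|_1$ on the left. The ratio $\nu(E)/\mu(E)^{1/p}$ is unbounded for one of its policies.*
- *Let $p>p_-$. No constant $C$ independent of $\beta$ gives $\mu(E)\le C\nu(E)^p$ for all $E$ and all processes satisfying Hypothesis 2.*

The examples use constant actions. In terms of exponents, the worst feedback in any dimension is thus no worse than a constant action in dimension one.

### 2.4. Non-Gaussian noise

Theorem 1 also applies to MDPs with a fixed step and non-Gaussian noise. Let $\mu=N(0,I)$ and $P^0(x,\cdot)=N(e^{-h}x,(1-e^{-2h})I)$.

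**Hypothesis 3 (Local stochasticity)** *There are $\ell>0$ and $G\ge0$ such that $P(x,a,dy)=\varphi(x,a,y)P^0(x,dy)$ and, for all $x,a$,*
$$\sup_y\varphi(x,a,y)\le e^\ell\inf_y\varphi(x,a,y),\qquad \Big|\int y\,P(x,a,dy)-e^{-h}x\Big|\le G(1-e^{-h}).$$

Uniform stochasticity compares each transition with one fixed distribution. Hypothesis 3 compares it with a small reference step from the same state.

**Theorem 4** *Assume Hypothesis 3. For all $d$, $h>0$ and $\gamma\in(0,1)$, the bounds (5)–(7) hold with $C=340$ whenever $p\ge8(1+6\ell)^2+8G^2$.*

Multiplying likelihood ratios would instead give a factor $e^{\ell n}$ after $n$ steps.

## 3. Approximate Policy Evaluation

### 3.1. Linear feature-based approximation

Let $V_\alpha=\sum_{i=1}^m\alpha_i\phi_i$, where the features $\phi_i$ are bounded and linearly independent in $L^2(\mu)$. As in Munos (2003), we assume that every value function is close to this class. We consider both evaluation methods studied there.

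### 3.2. The minimal residual solution

Let $V_k$ minimize $\|V_\alpha-T^{\pi_k}V_\alpha\|_p$. This is a convex problem, and a linear system when $p=2$.

**Theorem 5** *In the setting of Theorem 2 or Theorem 4, assume that $\inf_\alpha\|V_\alpha-V^\pi\|_p\le\varepsilon$ for all $\pi$. Then*
$$\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_p\le\frac{4\gamma C^2}{(1-\gamma)^2}\,\varepsilon .$$

### 3.3. Temporal Difference solution

TD weights states by the steady-state distribution $\rho_\pi$ of the current policy. It could therefore neglect states that a better policy needs. The lower bound in Theorem 1 limits this effect.

Let $\Pi_\pi$ be the orthogonal projection onto the span of the features in $L^2(\rho_\pi)$. Take $V_k$ to be the fixed point of $\Pi_{\pi_k}T^{\pi_k}$, clipped to $[0,1/(1-\gamma)]$.

**Theorem 6** *Consider a sampled diffusion with rewards in $[0,1]$. Assume Hypothesis 1 with $\kappa>0$, and assume that $D(A(x,a))+|b(x,a)|^2/(2\kappa)\le c$ for all $x,a$.*

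*Every policy then has a unique steady-state distribution $\rho_\pi$, and (4) holds with $\nu=\rho_\pi$. If in addition $\inf_\alpha\|V_\alpha-V^\pi\|_{L^2(\rho_\pi)}\le\varepsilon$ for all $\pi$, then*
$$\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_{2p_+}\le\frac{C_0\,\gamma}{(1-p_-)(1-\gamma)^3}\,\varepsilon^{\,p_-/p_+},$$
*where $C_0$ is a numerical constant.*

Theorem 3 of Munos (2003) assumes both an upper bound on transitions and a lower bound on steady-state distributions. Here both comparisons are derived from the dynamics. The price is a fractional power of $\varepsilon$ and a weighted norm on the loss.

## 4. Conclusion

For diffusions within a bounded one-step divergence of a reference satisfying Hypothesis 1, every policy visits every set with a probability that lies between two powers of its reference measure. The optimal powers are determined by the roots of $p-1-\log p=c$, in every dimension. This supplies the distribution comparisons on which weighted-norm analyses of Approximate Policy Iteration depend.

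The loss is measured in $L^p(\mu)$ rather than in max-norm, and references with negative curvature require $\beta>-\kappa$. We do not claim optimality for the powers of $1-\gamma$, or for the exponents in Theorems 4 and 6.

## A. Proof of Theorem 1

We first prove an exponential form of Aleksandrov's inequality. It uses sliding paraboloids (Cabré, 1997; for weighted Laplacians, Wang & Zhang, 2013) and a Jacobian computation from transport proofs of Gaussian inequalities (Cordero-Erausquin, 2002).

We then improve the integrability in the manner of Gehring (1973) and Fabes and Stroock (1984). Their coverings by balls or cubes cost a factor that depends on $d$. We use instead the nested continuation sets of an optimal stopping problem, which are the sets in the maximal ergodic lemma of Hopf (1954).

In Lemmas 1–3, $(A(x),b(x))$ is a smooth function with values in $\mathcal K$, defined on the closure of a ball $\Omega$ centered at the origin. We write
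$$Lu=\operatorname{tr}(A\nabla^2u)+(F+b)\cdot\nabla u .$$
We work in $W^{2,2d}(\Omega)\subset C^1(\overline\Omega)$ and use two standard facts (Gilbarg & Trudinger, 1983, Theorems 9.1 and 9.15, Lemma 9.17).

- *Solvability.* For bounded $f$, there is a unique $Rf\in W^{2,2d}$ that vanishes on $\partial\Omega$ and satisfies $(\beta-L)Rf=\beta f$. The map $R:L^\infty\to W^{2,2d}$ is bounded.
- *Maximum principle.* If $w\in W^{2,2d}$, $w\le0$ on $\partial\Omega$, and $(\beta-L)w\le0$ a.e. on $\{w>0\}$, then $w\le0$.

The constants in these facts depend on $d$, but they will not enter the estimates.

**Lemma 1** *Let $u\in W^{2,2d}$ have compact support in $\Omega$, with $u\ge0$ everywhere or $u\le0$ everywhere. Put $O=\{u\ne0\}$. Then*
$$\int_Oe^{\beta u}\,d\mu\le e^c\int_Oe^{\beta u-Lu}\,d\mu .$$

Proof: Extend $u$ by zero, and define
$$\hat u(y)=\max_x\big[u(x)-\tfrac12|x-y|^2\big]\ge u(y).$$
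This function is Lipschitz and has compact support. A maximizer $x$ satisfies $y=S(x):=x-\nabla u(x)$. If $\hat u$ is differentiable at $y$, then $\nabla\hat u(y)=x-y$.

Since $u$ has one sign, $\nabla u=0$ outside $O$. A maximizer $x\notin O$ therefore forces $y=x$ and $\hat u(y)=0$. Let $\hat O=O\cup\{\hat u\ne0\}$, and let $Z$ be the set of $x\in O$ that are maximizers for $y=S(x)$. We have shown that $\hat O\subset S(Z)$. Also $\nabla S=I-\nabla^2u\succeq0$ a.e. on $Z$.

Set $\psi=\exp(\beta\hat u-U-J\cdot\nabla\hat u)$ where $\hat u$ is differentiable, and $\psi=0$ elsewhere. The area formula holds for continuous maps in $W^{1,2d}$ (Marcus & Mizel, 1973), and gives
$$\int_{\hat O}\psi(y)\,dy\le\int_Z\psi(S(x))\det(I-\nabla^2u(x))\,dx. \tag{8}$$

Consider the left side. We have $\nabla\hat u=0$ a.e. outside $\hat O$. Using $e^{-t}\ge1-t$,
$$\int_{\hat O}\psi\,dy\ge\int_{\hat O}e^{\beta\hat u}d\mu-\frac1\beta\int_{\mathbb R^d}J\cdot\nabla(e^{\beta\hat u}-1)\,d\mu\ge\int_Oe^{\beta u}d\mu,$$
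since the integral involving $J$ vanishes by (1).

Now consider the right side. For $Y\succeq0$, the eigenvalues of $AY$ are nonnegative, so $\log\det(AY)\le\operatorname{tr}(AY)-d$. Taking $Y=I-\nabla^2u$ gives
$$\log\det(I-\nabla^2u)\le D(A)-\operatorname{tr}(A\nabla^2u).$$
Write $y=S(x)$ and $z=x-y=\nabla u(x)$. Then $\hat u(y)=u(x)-|z|^2/2$ and $-\operatorname{tr}(A\nabla^2u)=-Lu+(F(x)+b)\cdot z$. The logarithm of the integrand is therefore at most
$$\begin{aligned}&(\beta u-Lu-U)(x)+D(A)+b\cdot z-\tfrac\beta2|z|^2\\&\qquad+\big[(F(x)-F(y))\cdot z+U(x)-U(y)-\nabla U(y)\cdot z\big].\end{aligned}$$
By Hypothesis 1, the bracket is at most $-\kappa|z|^2/2$. Finally,
$$D(A)+b\cdot z-\tfrac{\beta+\kappa}2|z|^2\le D(A)+\frac{|b|^2}{2(\beta+\kappa)}\le c .$$
Since $Z\subset O$, the lemma follows from (8). □

**Lemma 2** *Let $E$ be a bounded Borel set and $\eta\in(0,1)$. Suppose that $\Omega\supset E$ is large enough, with a threshold that does not depend on the functions $A,b$. For each $s\in[\eta,1)$ there is $v_s\ge0$ in $W^{2,2d}$, with compact support in $\Omega$, such that*
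$$(\beta-L)v_s=1_E-s1_{E_s},\qquad E_s:=\{v_s>0\}, \tag{9}$$
*and $E\subset E_s$ up to a null set. The map $s\mapsto v_s$ is nonincreasing, continuous in max-norm, and bounded in $W^{2,2d}$. Moreover,*
$$\beta v_s\le R1_E\le\beta v_s+s. \tag{10}$$

Proof: *Existence.* Let $\chi_n(t)=\min(1,nt_+)$. By Schauder's fixed-point theorem, the equation
$$(\beta-L)v=1_E-s\chi_n(v)$$
has a solution vanishing on $\partial\Omega$. It is nonnegative by the maximum principle, and is bounded in $W^{2,2d}$ uniformly in $n$ and $s$.

Along a subsequence, the solutions converge uniformly and weakly in $W^{2,2d}$. The limit satisfies $(\beta-L)v_s=1_E-s\chi$, where $0\le\chi\le1$ and $\chi=1$ on $E_s$. The left side vanishes a.e. on $\{v_s=0\}$. As $s<1$, this forces $1_E=\chi=0$ a.e. on that set, which proves (9) and the inclusion.

*Comparisons.* Let $s<t$. On $\{v_t>v_s\}$ we have $(\beta-L)(v_t-v_s)\le s-t<0$. Hence $v_t\le v_s$. It follows that $(\beta-L)(v_s-v_t)\le t-s$, so $v_s-v_t\le(t-s)/\beta$. Similarly, (10) follows from $1_E-s\le(\beta-L)v_s\le1_E$.

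*Support.* Let $\Lambda(x)=\big(n-\frac12\log(1+|x|^2)\big)_+$ and $\zeta=\epsilon\Lambda^2$. Since $F$ has linear growth and $\mathcal K$ is compact,
$$(\beta-L)\zeta\ge\epsilon\big(\beta\Lambda^2-C_1(1+\Lambda)\big)\quad\text{a.e.},$$
where $C_1$ does not depend on $n$, $\Omega$, $A$ or $b$. Choose $\epsilon$ so that the right side is at least $-\eta$ for all $\Lambda\ge0$. Then choose $n$ so that it is at least $1$ on $E$.

On $\{v_\eta>\zeta\}$ we now have $(\beta-L)(v_\eta-\zeta)\le0$. Thus $v_s\le v_\eta\le\zeta$. It suffices that $\Omega$ contain the support of $\zeta$. □

**Lemma 3** *In the setting of Lemma 2,*
$$\mu\{R1_E>\eta\}\le(e/\eta)^{p_+}\mu(E).$$
*If moreover $\int_\Omega R1_E\,d\mu\le\eta$, then $\mu(E)\le\frac2{1-p_-}\eta^{p_-}$.*

Proof: Let $p$ be either $p_+$ or $p_-$, and put $\theta=p-1$. Then $e^{c-\theta}=1/p$. Define
$$K=\frac{e^\theta-1}\theta,\qquad y(s)=s^\theta\mu(E_s),\qquad \Psi(s)=K\mu(E)+\int_s^1\frac{y(t)}t\,dt .$$
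Note that $\Psi(1)=K\mu(E)$ and $(s\Psi)'=\Psi-y$ a.e.

On $E_\eta$, let $g(x)=\sup\{t:x\in E_t\}$. By continuity in $s$ we have $E_s=\{g>s\}$, and $g=1$ a.e. on $E$. For $s\in[\eta,1)$, consider
$$u=\theta\Big(\frac{v_s}s-\int_s^1\frac{v_t}{t^2}\,dt\Big).$$
The term in parentheses lies between $v_s$ and $v_s/s$. So $u$ has the sign of $\theta$, and $\{u\ne0\}=E_s$. By (9), almost everywhere on $E_s$,
$$(\beta-L)u=\theta\Big(1_E-1+\int_s^1\frac{1_{E_t}}t\,dt\Big)=\theta\Big(1_E-1+\log\frac gs\Big).$$
Lemma 1 now gives
$$p\,s^\theta\int_{E_s}e^{\beta u}d\mu\le\int_{E_s}g^\theta d\mu+(e^\theta-1)\mu(E)=y(s)+\theta\Psi(s). \tag{11}$$
The equality uses $g^\theta=s^\theta+\theta\int_s^gt^{\theta-1}dt$.

*The root $p_+$.* Here $\theta>0$ and $u\ge0$. The left side of (11) is at least $p\,y(s)$, so $y\le\Psi$. Hence $s\Psi(s)$ is nondecreasing, and
$$\eta^{p}\mu(E_\eta)=\eta\,y(\eta)\le\eta\Psi(\eta)\le K\mu(E).$$
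We have $K\le e^\theta\le e^{p}$, and $\{R1_E>\eta\}\subset E_\eta$ by (10). This proves the first claim.

*The root $p_-$.* Here $-1<\theta<0$. By (10),
$$e^{\beta u}\ge1+\beta u\ge1+\theta\,R1_E/s .$$
The left side of (11) is thus at least $p\,y(s)+p\theta s^{\theta-1}\eta$. Dividing by $\theta<0$, we obtain
$$(s\Psi)'=\Psi-y\le p\,s^{\theta-1}\eta .$$
Integrate over $[\eta,1]$, and use the same bound on $\Psi-y$ at $s=\eta$. Since $\mu(E_\eta)\le1$,
$$K\mu(E)\le\eta\Psi(\eta)+\frac{p}{1-p}\eta^{p}\le\Big(1+p+\frac p{1-p}\Big)\eta^p\le\frac{5\,\eta^p}{4(1-p)} .$$
The second claim follows because $K\ge1-1/e>5/8$. □

**Proof of Theorem 1.** Let $f$ be smooth and compactly supported, with $0\le f\le1$. Write $L^{A,b}$ for the operator $L$ with a constant pair $(A,b)$. By the Evans–Krylov theorem up to the boundary (Evans, 1982; Krylov, 1983), the uniformly elliptic Bellman equations
$$\beta w_+=\max_{\mathcal K}L^{A,b}w_++\beta f,\qquad \beta w_-=\min_{\mathcal K}L^{A,b}w_-+\beta f$$
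have solutions in $C^2(\overline\Omega)$ vanishing on $\partial\Omega$.

Define $Q_\Omega f$ as $Qf$, with the integral stopped when $X$ leaves $\Omega$. Itô's formula gives $w_-\le Q_\Omega f\le w_+$ a.e. in $\Omega$.

Fix $\epsilon>0$. A pair $(A,b)$ that is optimal at a point is $\beta\epsilon$-optimal in a neighborhood of it. The set $\mathcal K$ is convex and $L^{A,b}$ is affine in $(A,b)$. A partition of unity therefore gives, for each equation, smooth $\mathcal K$-valued coefficients that are $\beta\epsilon$-optimal everywhere. Let $R_\pm$ be the corresponding solution operators. The maximum principle yields
$$R_-f-\epsilon\le Q_\Omega f\le R_+f+\epsilon. \tag{12}$$

*Proof of (2).* Let $O\supset E$ be open, and take $f\le1_O$. Apply Lemma 3 to the set $\{f>0\}$. With (12), this gives for large $\Omega$
$$\mu\{Q_\Omega f>\eta+\epsilon\}\le(e/\eta)^{p_+}\mu(O).$$
Let $\epsilon\downarrow0$, then $\Omega\uparrow\mathbb R^d$, then $f\uparrow1_O$. Taking the infimum over $O$ proves (2).

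*Proof of (4).* For the first inequality, integrate $\min\{1,(e/\eta)^{p_+}\mu(E)\}$ over $\eta>0$.

The second is trivial if $\nu(E)=1$. Otherwise, let $\nu(E)<\eta<1$ and let $E_0\subset E$ be compact. Choose $f\ge1_{E_0}$ with $\int f\,d\nu<\eta$, and put $\epsilon=\eta-\int f\,d\nu$. By (12), $\int_\Omega R_-1_{E_0}\,d\mu\le\eta$. For large $\Omega$, Lemma 3 gives $\mu(E_0)\le2\eta^{p_-}/(1-p_-)$. Take the supremum over $E_0$ and let $\eta\downarrow\nu(E)$.

*Proof of (3).* Now let $f\ge0$ be any bounded function, and let $q=(p+p_+)/2$. Put $a_s=Q1_{\{f>s\}}$, which lies in $[0,1]$ and is nonincreasing in $s$. Integrating (2) gives
$$\int a_s^q\,d\mu\le e^{p_+}\frac q{q-p_+}\,\mu\{f>s\}.$$
Hence the function $H=\int_0^\infty ps^{p-1}a_s^q\,ds$ satisfies $\int H\,d\mu\le e^{p_+}\frac q{q-p_+}\|f\|_p^p$. By monotonicity, $s^pa_s^q\le H$. Therefore
$$Qf=\int_0^\infty a_s\,ds\le\int_0^\infty\min\{1,(H/s^p)^{1/q}\}\,ds=\frac p{p-q}H^{1/p}.$$
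Both $\frac p{p-q}$ and $\frac q{q-p_+}$ are at most $\frac{2p}{p-p_+}$. Since $4e<11$, this proves (3). □

## B. Proofs of the Remaining Results

### Proof of Corollary 1

The leading $d\times d$ block of $A_t$ has eigenvalues at least $a$, and its Hilbert–Schmidt distance to the identity is at most $\|A_t-I\|_{HS}$. For $x\ge a$, we have $x-1-\log x\le(x-1)^2/(2a)$. The first $d$ coordinates of $X$ therefore satisfy Hypotheses 1 and 2, and (4) holds for cylinder sets. Every Borel set can be approximated by cylinder sets in $(\mu+\nu)$-measure. □

### Proof of Theorem 2

For a sequence of policies $\omega=(\omega_1,\omega_2,\dots)$, define the Markov kernel
$$Q^\omega=(1-\gamma)\sum_{n\ge1}\gamma^{n-1}P^{\omega_1}\cdots P^{\omega_n}.$$

**Lemma 4** *Let $1\le q<p$. Suppose that all $Q^\omega$ and all $P^\pi$ have norm at most $M$ on $L^q(\mu)$. Then (5)–(7) hold with $C=Mp/(p-q)$.*

Proof: For a Markov kernel $S$, Jensen's inequality gives $|Sf|^{p/q}\le S|f|^{p/q}$. Hence
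$$\|S\|_{p\to p}\le\|S\|_{q\to q}^{q/p}. \tag{13}$$
As $M\ge1$, all $Q^\omega$ and $P^\pi$ have norm at most $M$ on $L^p(\mu)$.

Write $l_k=V^*-V^{\pi_k}\ge0$ and $\delta_k=V_k-T^{\pi_k}V_k$. We use the recursion of Munos (2003, Lemma 4):
$$l_{k+1}\le\gamma P^{\pi^*}l_k+\gamma\big[P^{\pi_{k+1}}(I-\gamma P^{\pi_{k+1}})^{-1}-P^{\pi^*}(I-\gamma P^{\pi_k})^{-1}\big]\delta_k .$$
It is valid on any state space, since it follows from
$$V^{\pi_{k+1}}=TV_k+\gamma P^{\pi_{k+1}}(I-\gamma P^{\pi_{k+1}})^{-1}(TV_k-V_k)$$
together with $TV_k\ge T^{\pi^*}V_k$, $TV_k-V_k\ge-\delta_k$, and $\delta_k=(I-\gamma P^{\pi_k})(V_k-V^{\pi_k})$.

Unrolling the recursion gives
$$l_k\le\gamma^k\sup l_0+\frac\gamma{1-\gamma}\sum_{j<k}\gamma^j(S_{j,k}+S'_{j,k})|\delta_{k-1-j}| .$$
Here $S_{j,k}$ and $S'_{j,k}$ are Markov kernels of the form
$$S=(1-\gamma)(P^{\pi^*})^jP^{\pi}(I-\gamma P^{\pi'})^{-1}.$$
Such a kernel satisfies $\gamma^jS\le Q^\omega$, where $\omega$ consists of $j$ copies of $\pi^*$, then $\pi$, then $\pi'$ forever. By (13), $\gamma^j\|S\|_{p\to p}\le M\gamma^{j(1-q/p)}$. Since $1-\gamma^{1-q/p}\ge(1-q/p)(1-\gamma)$, these bounds sum to at most $C/(1-\gamma)$. This proves (5).

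Inequality (6) follows from $\|\delta_k\|_p\le2M\|V_k-V^{\pi_k}\|_p$.

For (7), we have $V^*-V\le(I-\gamma P^{\pi^*})^{-1}(TV-V)$ and $V^\pi-V=(I-\gamma P^\pi)^{-1}(TV-V)$. Subtracting,
$$0\le V^*-V^\pi\le\frac\gamma{1-\gamma}\big(Q^{(\pi^*,\pi^*,\dots)}+Q^{(\pi,\pi,\dots)}\big)|TV-V| .\qquad\square$$

We now verify the assumptions of Lemma 4. Given $\omega$, start the diffusion from $X_0\sim\mu$ with the coefficients of $(X_0,\omega_1(X_0))$. At the $n$-th point of an independent Poisson process of rate $\gamma/h$, reset the coefficients using the current state and $\omega_{n+1}$. This process satisfies Hypothesis 2.

Stop it at an independent exponential time of rate $\beta$. The waiting time until the next reset or stop is exponential with rate $\gamma/h+\beta=1/h$. Independently of that time, the event is a stop with probability $1-\gamma$. The stopped state thus has conditional law $Q^\omega(X_0,\cdot)$, so $Q^\omega$ is the operator $Q$ of Theorem 1.

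Similarly, $P^\pi$ is the operator $Q$, at discount rate $1/h$, of the process that keeps its initial coefficients forever. As $1/h>\beta$, both hypotheses hold at this rate with the same $c$.

Apply (3) with exponent $q=(p+p_+)/2$. It gives $M=44\,(p/(p-p_+))^2$, and Lemma 4 gives the stated $C$. □

### Proof of Theorem 3

With $b=0$ and a constant $A$, we have $X_t\sim N(0,v_t)$, where $v_t=A+(1-A)e^{-2t}$. For $E=[z,\infty)$, recall that $\log N(0,v)(E)\sim-z^2/(2v)$ as $z\to\infty$.

Let $p<p_+$. Give action 0 the value $A=1$ and action 1 the value $A=p_+$. Let $\nu$ correspond to always using action 1. Then $v_t$ increases to $p_+$, and we fix $t$ with $v_t>p$. For $z>0$ we have $\nu(E)\ge e^{-\beta t}N(0,v_t)(E)$. Hence $\nu(E)/\mu(E)^{1/p}\to\infty$.

Put $f=1_E/\mu(E)^{1/p}$, $r(\cdot,0)=f$ and $r(\cdot,1)=f-1$. Then $V_k\equiv0$, $\pi_k\equiv0$ is a run of the algorithm. Its residuals $V_k-T^{\pi_k}V_k=V_k-TV_k=-f$ have norm 1. Since action 0 preserves $\mu$, we also have $\|V_k-V^{\pi_k}\|_p\le1/(1-\gamma)$. Comparison with the policy that always uses action 1 gives
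$$\|V^*-V^{\pi_k}\|_1\ge\frac{\gamma\,\nu(E)/\mu(E)^{1/p}-2}{1-\gamma}\longrightarrow\infty .$$

For the second claim, take $A=p_-$ and let $\beta\to0$. A uniform constant would give $\mu(E)\le C\,[N(0,p_-)(E)]^p$. For $p>p_-$, this fails as $z\to\infty$. □

### Proof of Theorem 4

We interpolate each transition by a process satisfying Hypothesis 2, with $F(x)=-x$, $\kappa=1$ and $\gamma=e^{-\beta h}$. We use the martingale associated with the process of Föllmer (1985), as in Eldan et al. (2020).

*Embedding the noise.* Write the successor of $(x,a)$ as $e^{-h}x+\sqrt{1-e^{-2h}}\,Z$. The law of $Z$ has a density $\varphi$ with respect to $\mu$, and $\sup\varphi\le e^\ell\inf\varphi$. Let $(Y_s)_{s\le1}$ have the Wiener law reweighted by $\varphi(Y_1)$, so that we may take $Z=Y_1$.

Given the past up to time $s<1$, the vector $\xi=(Y_1-Y_s)/\sqrt{1-s}$ has a density at most $e^\ell$ with respect to $\mu$. Let $\bar\xi_s$ and $\Gamma_s$ be its conditional mean and covariance. Gaussians maximize entropy for given first and second moments, so
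$$D(\Gamma_s)+|\bar\xi_s|^2\le2\ell .$$

Put $\psi_s(y)=\int\varphi(y+\sqrt{1-s}\,z)\,\mu(dz)$. Girsanov's theorem gives $dY_s=\nabla\log\psi_s(Y_s)\,ds+dB_s$. Differentiating under the integral gives
$$N_s:=\mathbb E[Y_1\mid\mathcal F_s]=Y_s+(1-s)\nabla\log\psi_s(Y_s),\qquad \Gamma_s=I+(1-s)\nabla^2\log\psi_s(Y_s).$$
As $N$ is a martingale, Itô's formula yields $dN_s=\Gamma_s\,dB_s$.

*The interpolation.* Let $b=\sqrt{1-e^{-2h}}\,N_0/(1-e^{-h})$, so that $|b|\le G$. With $s(t)=(e^{2t}-1)/(e^{2h}-1)$, define
$$X_t=e^{-t}\big(x+\sqrt{e^{2h}-1}\,(N_{s(t)}-N_0)\big)+(1-e^{-t})b,\qquad0\le t\le h .$$
Then $X_h$ is the successor state. The drift is $-X_t+b$, and $A_t=\Gamma_{s(t)}^2$.

For a scalar $\lambda>0$,
$$D(\lambda^2)=(\lambda-1)^2+2D(\lambda),\qquad(\lambda-1)^2\le2\max(1,\lambda)D(\lambda),\qquad\lambda\le2D(\lambda)+2 .$$
Hence $D(\Gamma^2)\le6D(\Gamma)+4D(\Gamma)^2$. Concatenating the steps of any policy sequence $\omega$, we obtain Hypothesis 2 with
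$$c=12\ell+16\ell^2+G^2/2 .$$
Let $q=p/2$. Our assumption on $p$ gives $q\ge4c+4\ge2p_+$ and $q\ge4(3\ell+G^2)$. By (3), $\|Q\|_{q\to q}\le44$.

*Returning to discrete time.* Let $f\ge0$ be bounded, let $t\in[(n-1)h,nh)$, and put $\tau=nh-t$. Given the past up to time $t$,
$$X_{nh}=e^{-\tau}X_t+\sqrt{1-e^{-2\tau}}\,(\xi+v).$$
Here $\xi$ has density at most $e^\ell$ with respect to $\mu$, and $v$ is determined by the past, with $|v|\le\sqrt{2\ell}+G$.

Let $P_\tau$ be the Ornstein–Uhlenbeck semigroup. Apply Jensen's inequality with exponent $q/4\ge1$, and then Cauchy–Schwarz to remove the shift $v$. Since $\ell+|v|^2/2\le3\ell+G^2\le q/4$,
$$\mathbb E[f(X_{nh})\mid\mathcal F_t]\le\big(e^{\ell+|v|^2/2}\big)^{4/q}(P_\tau f^{q/2})^{2/q}(X_t)\le\tilde f(X_t),$$
where $\tilde f=e\,(\sup_{\tau>0}P_\tau f^{q/2})^{2/q}$.

The maximal theorem for symmetric Markov semigroups states that $\|\sup_\tau P_\tau g\|_2\le2\|g\|_2$ (Rota, 1962; Stein, 1970). Thus $\|\tilde f\|_q\le e\sqrt2\,\|f\|_q$.

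The weight $\beta e^{-\beta t}$ has integral $(1-\gamma)\gamma^{n-1}$ over the $n$-th step. It follows that $Q^\omega f\le Q\tilde f$, so
$$\|Q^\omega\|_{q\to q}\le44\,e\sqrt2<170 .$$
Also $P^\pi\le e^\ell P^0$ gives $\|P^\pi\|_{q\to q}\le e^{\ell/q}\le e$. Lemma 4 applies with $M=170$ and $C=340$. □

### Proof of Theorem 5

We have $V_\alpha-T^\pi V_\alpha=(I-\gamma P^\pi)(V_\alpha-V^\pi)$. The preceding proofs give $\|P^\pi\|_{p\to p}\le C$. The minimal residual is therefore at most $2C\varepsilon$, and (5) concludes. □

### Proof of Theorem 6

Fix $\pi$. For $\lambda\in(0,1)$, let
$$\nu_\lambda=(1-\lambda)\mu P^\pi(I-\lambda P^\pi)^{-1}.$$
By the proof of Theorem 2, this is an occupation measure at discount rate $(1-\lambda)/h$. The hypotheses of Theorem 1 hold at every such rate with the same $c$. So each $\nu_\lambda$ satisfies (4). By (3), the densities $d\nu_\lambda/d\mu$ are bounded in $L^{p/(p-1)}(\mu)$, where $p=2p_+$.

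Let $\rho_\pi$ be a weak limit point as $\lambda\to1$. The convergence holds on every Borel set, so $\rho_\pi$ satisfies (4). It is invariant because $\lambda\nu_\lambda P^\pi=\nu_\lambda-(1-\lambda)\mu P^\pi$. It is the only invariant distribution because every $P^\pi(x,\cdot)$ is equivalent to Lebesgue measure.

The operator $\Pi_\pi T^\pi$ is a $\gamma$-contraction in $L^2(\rho_\pi)$, and its fixed point is within $\varepsilon/(1-\gamma)$ of $V^\pi$ (Tsitsiklis & Van Roy, 1997). Clipping does not increase the error. Hence $f=(1-\gamma)|V_k-V^{\pi_k}|$ satisfies $f\le1$ and $\|f\|_{L^2(\rho_{\pi_k})}\le\varepsilon$. By (4) and Chebyshev's inequality,
$$\|f\|_p^p\le\frac2{1-p_-}\int_0^1ps^{p-1}\Big(\frac\varepsilon s\Big)^{2p_-}ds\le\frac{2\,\varepsilon^{2p_-}}{(1-p_-)^2},$$
where we used $p\ge2$. Thus $\|f\|_p\le\sqrt2\,\varepsilon^{p_-/p_+}/(1-p_-)$. Apply (6), in which $C=704$. □
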